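\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\title{Sublinear simulation cost for doubly intractable log-Sobolev posteriors of smooth energy based models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many simulations from the likelihood are needed to sample a doubly intractable posterior on $\R^d$. The energy may depend nonlinearly on the parameter, and the posterior need not be log-concave. We assume that the Hessians of the log-posterior and of all log-likelihoods are bounded by $L$, and that the posterior satisfies a log-Sobolev inequality with constant $\alpha$. For fixed $L$ and $\alpha$, an explicit Hamiltonian scheme reaches Kullback-Leibler divergence $\delta$ with $O((d/\delta)^{1/4})$ simulations on average, up to a factor logarithmic in $1/\delta$ and in the initial divergence. Methods that use a simulation only as a stochastic gradient at the point where it was drawn need order $\sqrt d$ in the worst case. A Metropolized version of the scheme is exactly reversible. After a burn-in, its time average attains mean squared error $\varepsilon$ for $1$-Lipschitz functions with $O((d^{1/3}+\log\varepsilon^{-1})/\varepsilon)$ simulations on average.
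\end{abstract}

\section{Introduction}

Bayesian inference in an energy based model leads to integrals
\begin{equation}\label{eq:post}
\pi(h)=\int_{\R^d}h(x)\,\pi(x)\,{\rm d}x,\qquad \pi(x)\propto \nu(x)\,\ell(\bar y|x),\qquad \ell(y|x)=\frac{e^{-E(y,x)}}{z^*(x)}.
\end{equation}
Here $\nu$ is a prior density, $\bar y$ is an observation in a probability space $(\cD,\mathcal F_\cD,\mu)$, and $z^*(x)=\int e^{-E(y,x)}\mu({\rm d}y)$. The energy $E$ can be evaluated but $z^*$ cannot, which makes $\pi$ \emph{doubly intractable}. One learns about $z^*$ through \emph{simulations}, that is, draws $Y\sim\ell(\cdot|x)$ at chosen parameters $x$. These usually dominate the cost. We keep two situations in mind.

\begin{example}[Exponential families]
If $E(y,x)=-\ip{x}{t(y)}$, then the Hessian of $\log\ell(y|\cdot)$ at $x$ is minus the covariance of $t(Y)$, $Y\sim\ell(\cdot|x)$. Our smoothness assumption on the likelihood says that this covariance is bounded.
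\end{example}

\begin{example}[A nonlinear energy]
Let $\cD=\{-1,1\}^d$ carry the uniform measure and let $-E(y,x)=\frac12\ip{y}{Ay}+\sum_i y_if(x_i)$, where $0\preceq A\preceq \frac12 I$ and $f\in C^2(\R)$ with $|f'|,|f''|\le1$. The matrix $A$ may be dense. The covariance of $Y$ is at most $2I$ for every $x$, by the Gaussian decomposition in \cite{BB} and the Brascamp-Lieb inequality. With the prior $N(0,I/3)$, our assumptions hold with $L=7$ and $\alpha=1$ in every dimension.
\end{example}

Hofstadler and Rudolf \cite{HR} study the cost of computing \eqref{eq:post} for a general energy. They replace $z^*$ by an empirical mean $z$ of functions $e^{-E(Y_j,\cdot)}$ with $Y_j\sim\mu$, run a Wasserstein contractive kernel for the resulting proxy $\pi_z$, and refine $z$ increasingly rarely. Mean squared error $\varepsilon$ then costs $O(\varepsilon^{-2}\log^2\varepsilon^{-1})$. The constant involves the ratio of upper and lower bounds on $e^{-E}$, which is typically exponential in the size of the model. This leaves open what an intractable normalizing function costs in high dimension.

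We use the crudest proxy of their family, the one with a \emph{single} sample, $z=e^{-E(Y,\cdot)}$. We follow a Hamiltonian dynamics for it over a short distance and then replace it. The essential point is that $Y$ is simulated where the motion is \emph{predicted to end}. Informally, the force then has a random error whose covariance is the Fisher information, while looking ahead adds a friction proportional to the same matrix. The two effects balance, although the matrix is never estimated.

Suppose that the Hessians of $\log\pi$ and of all $\log\ell(y|\cdot)$ are bounded by $L$ and that $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$. Put $\kappa=L/\alpha$. Theorem~\ref{thm:main} concerns a kernel $Q$ that uses $m+1$ simulations on average, where $m\ge C\sqrt\kappa$. It states that
\[
\KL(qQ,\pi)\le\Big(1-\frac1{100\kappa}\Big)\KL(q,\pi)+\frac{C\kappa d}{m^4}
\]
for every initial distribution $q$, with an absolute constant $C$. For fixed $L$ and $\alpha$ we obtain the following.
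\begin{itemize}
\item[1)] Divergence $\delta$ is reached with $O((d/\delta)^{1/4})$ simulations and $O((d/\delta)^{1/2})$ gradients of the energy, up to a logarithm, see Corollary~\ref{cor:cost}.
\item[2)] Two more simulations per move make the scheme exact. After a burn-in, mean squared error $\varepsilon$ costs $O((d^{1/3}+\log\varepsilon^{-1})/\varepsilon)$ simulations, see Theorem~\ref{thm:mse}.
\item[3)] Treating simulations as ordinary stochastic gradients costs order $\sqrt d$ in the worst case, see Proposition~\ref{prop:lower}.
\end{itemize}
As in the exchange algorithm, we assume exact simulation from $\ell(\cdot|x)$. This is a stronger oracle than the draws from $\mu$ in \cite{HR}. We do not claim that the exponents $1/4$ and $1/3$ are optimal.

We now relate this to earlier work. Exact chains based on simulations go back to \cite{Mol} and to the exchange algorithm \cite{MGM}, whose cancellation of normalizing functions we reuse. A framework for gradient based proposals is given in \cite{YW}. The noisy Hamiltonian method of \cite{SBF} is the closest algorithm to ours. It estimates each gradient from simulations at the same point and is not exact. Friction as a remedy for gradient noise appears in \cite{CFG}, where the noise covariance has to be estimated. The high-accuracy sampler of \cite{CCDR} needs $\widetilde O(\kappa\sqrt d+\sigma^2/\alpha)$ stochastic gradients if the noise has norm about $\sigma$. Here $\sigma^2$ can be of order $Ld$, which gives $\widetilde O(\kappa d)$ simulations, with a better dependence on $\delta$ and $\kappa$ than ours. Bias bounds for stochastic gradient methods are proved in \cite{PW}. With \emph{exact} gradients, which are not available here, the dimension dependence can be $d^{1/4}$ \cite{ZAC} or even subpolynomial \cite{OAI}. We know of no published bound below $\sqrt d$ for general energies.

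Our moves act on the Gaussian augmentation of the proximal sampler \cite{LST}. Alternating reflections is the idea of over-relaxation \cite{Adl}, and is combined with that augmentation for exact gradients in \cite{CCLZ}. Testing the velocity against a Brenier displacement is due to Lu \cite{Lu}, and was applied to Hamiltonian Monte Carlo in \cite{MSWW,BR}. We derive a discrete form of this argument from Fathi's transport inequality \cite{Fat}.

Section~\ref{sec:prel} contains the assumptions, the algorithms and the tools we quote. Section~\ref{sec:main} states the error bounds and the cost analysis. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prel}

We identify distributions with their densities and write $\gamma=N(0,I)$ on $\R^d$. The letters $C,c$ denote positive absolute constants and $C_\kappa$ a constant depending only on $\kappa$. Their values may change from line to line.

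\subsection{Assumptions on the model}

Put $\Phi=-\log\pi$, $F_y=\log\ell(y|\cdot)$ and
\[
\Phi_y:=\Phi+F_y=E(\bar y,\cdot)-E(y,\cdot)-\log\nu+\text{const}.
\]
This is the potential of the one-sample proxy. Its gradient does not involve $z^*$. A distribution $\eta$ satisfies LSI$(\alpha)$ if $\KL(q,\eta)\le \frac1{2\alpha}\,q(|\nabla\log(q/\eta)|^2)$ for all distributions $q$.

\begin{ass}\label{ass}
There are $0<\alpha\le L$ such that $\pi$ satisfies {\rm LSI}$(\alpha)$, the functions $\Phi$ and $F_y$, $y\in\cD$, are $C^2$, and their Hessians have operator norm at most $L$ everywhere. We set $\kappa=L/\alpha$.
\end{ass}

Integrating $F_y(x+\zeta)\ge F_y(x)+\ip{\zeta}{\nabla F_y(x)}-L|\zeta|^2/2$ after exponentiation, and doing the same for $-\Phi$, gives
\begin{equation}\label{eq:subg}
\E_{Y\sim\ell(\cdot|x)}e^{\ip{\zeta}{\nabla F_Y(x)}}\le e^{L|\zeta|^2/2},\qquad \pi\big(e^{\ip{\zeta}{\nabla\Phi}}\big)\le e^{L|\zeta|^2/2},\qquad\zeta\in\R^d.
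\end{equation}
In particular, $\nabla F_Y(x)$ is centered and has covariance at most $LI$.

\subsection{Algorithms}

Fix an integer $m\ge2$ and put $s=1/(m\sqrt L)$ and $\theta=\arccos(-1)/m$. On pairs $(\xi,p)\in\R^{2d}$ define a rotation and a kick by
\begin{align*}
R(\xi,p)&=\big(\xi\cos\tfrac\theta2+p\sin\tfrac\theta2,\ p\cos\tfrac\theta2-\xi\sin\tfrac\theta2\big),\\
B_{u,y}(\xi,p)&=\big(\xi,\ p-2s\sin\tfrac\theta2\,\nabla\Phi_y(u+s\xi)\big).
\end{align*}
Then $T_{u,y}=R\circ B_{u,y}\circ R$ is a splitting integrator for the Hamiltonian
\begin{equation}\label{eq:ham}
H(\xi,p)=\tfrac12|\xi|^2+\tfrac12|p|^2+\Phi_y(u+s\xi).
\end{equation}
The next two moves map a position and a velocity $(x,v)$ to $(x',v')$. Each uses one simulation. The variables $p'$ and $a'$ describe the reverse move.

\begin{alg}[Half turn]\label{alg:half}\
\begin{enumerate}
\item Put $u=x+sv$ and $a=u+sv$. Draw $y\sim\ell(\cdot|a)$ and $p\sim\gamma$ independently.
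\item Compute $(v',-p')=T_{u,y}^m(-v,p)$. Put $x'=u+sv'$ and $a'=u-sv'$.
\end{enumerate}
\end{alg}

\begin{alg}[Denoising move]\label{alg:den}\
\begin{enumerate}
\item Draw $p\sim\gamma$. Put $u=x+2sv$ and $a=u+2sp$. Draw $y\sim\ell(\cdot|a)$.
\item With $g=2s\nabla\Phi_y(u)$ put $v'=p-g$, $p'=g-v$, $x'=u+2sv'$ and $a'=u+2sp'$.
\end{enumerate}
\end{alg}

Define two Markov kernels on $\R^d$. The kernel $Q_1$ draws $v\sim\gamma$, performs $N$ successive half turns and returns the last position. Here $N$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $m$. The kernel $Q_2$ draws $v\sim\gamma$ and returns the position after one denoising move. The \emph{unadjusted kernel} is $Q=Q_1Q_2$.

For both moves, the map $\Theta(x,v,p,y)=(x',-v',p',y)$ is an involution. It fixes $(u,y)$, exchanges $a$ and $a'$, and preserves the product of Lebesgue measure and $\mu$. For the denoising move this is checked directly. For the half turn it holds because $T_{u,y}$ preserves volume and is conjugate to its inverse by $p\mapsto-p$. The \emph{weight} of a move is
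\begin{equation}\label{eq:w}
w=\log\frac{\pi(x')\gamma(v')\gamma(p')\,\ell(y|a')}{\pi(x)\gamma(v)\gamma(p)\,\ell(y|a)}.
\end{equation}

\begin{alg}[Adjusted kernel $K$]\label{alg:exact}\
\begin{enumerate}
\item Choose $i\in\{1,2\}$ uniformly and generate a proposal by $Q_i$.
\item For each move of the proposal draw $y_1\sim\ell(\cdot|x')$ and $y_2\sim\ell(\cdot|a')$ independently, and put
\[
\widehat w=w+\log\frac{\ell(y_1|a)\,\ell(y_2|x)}{\ell(y_1|x')\,\ell(y_2|a')}.
\]
\item Accept with probability $\min\{1,\exp(\sum\widehat w)\}$. Otherwise stay put.
\end{enumerate}
\end{alg}

Numerator and denominator of $e^{\widehat w}$ both contain $1/(z^*(x)z^*(x')z^*(a)z^*(a'))$. Hence $\widehat w$ can be computed without $z^*$.

\subsection{Entropy and Wasserstein distance}

Let $W$ be the Wasserstein distance of order two. We use the chain rule, convexity and data processing for $\KL$, and the following known facts.
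\begin{enumerate}[(F1)]
\item $q(f)\le\KL(q,\eta)+\log\eta(e^f)$, and $\KL(q,\eta)$ is the supremum of $q(f)-\log\eta(e^f)$ over bounded $f$.
\item An $\alpha$-strongly log-concave $\eta$ satisfies LSI$(\alpha)$. The constants $1/\alpha$ add under convolution. LSI$(\alpha)$ implies $W(q,\eta)^2\le\frac2\alpha\KL(q,\eta)$ \cite{OV}. It also implies $\eta(e^{f-\eta(f)})\le\eta(e^{|\nabla f|^2/\alpha})$, and $\eta(e^{\alpha f^2/4})\le\sqrt2$ for centered $1$-Lipschitz $f$ \cite{BG}.
\item Let $q$ be a density with finite second moment. For any other such density there is a convex $\psi$ whose gradient pushes $q$ forward to it, and gradients of convex functions are optimal for $W$. For convex $\psi$, the image $q^*$ of $q$ under $\nabla\psi$ has a density if and only if $\det\nabla^2\psi>0$ holds $q$-a.e. In that case $q=q^*(\nabla\psi)\det\nabla^2\psi$ holds $q$-a.e. Hessians are meant in the sense of Alexandrov, see \cite[Sections 5.5 and 6.2]{AGS}.
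\item If $q$ is centered, then $W(q,q^*)^2\le2\KL(q,\gamma)+2\KL(q^*,\gamma)$ for all $q^*$ \cite{Fat}.
\end{enumerate}
The next lemma is the argument of \cite{OV}, stopped at a finite time.

\begin{lem}\label{lem:OV}
Let $\eta=e^{-U}$ satisfy {\rm LSI}$(\alpha)$, where $U$ is $C^2$ with Hessian bounded below. If $\KL(q,\eta)<\infty$, then there is a density $q^*$ with
\[
\KL(q^*,\eta)+2W(q,q^*)^2\le\Big(1-\frac{\alpha}{\alpha+4}\Big)\KL(q,\eta).
\]
\end{lem}
\begin{proof}
Let $q_t$ be the Wasserstein gradient flow of $\KL(\cdot,\eta)$ started at $q\neq\eta$, and let $k_t=\KL(q_t,\eta)$. Then $k$ is absolutely continuous, $-k_t'$ is the relative Fisher information, and the metric speed is $\sqrt{-k_t'}$, see \cite[Chapter 11]{AGS}. Since $-k_t'\ge2\alpha k_t$, we get $k_t\to0$ and $W(q,q_t)\le\sqrt{2/\alpha}\,(\sqrt{k_0}-\sqrt{k_t})$. Take $q^*=q_t$ with $\sqrt{k_t}=\frac4{\alpha+4}\sqrt{k_0}$.
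\end{proof}

\section{Error bounds}\label{sec:main}

\subsection{Main results}

The first theorem requires no warm start. It is proved in Appendix~\ref{app:A}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $m\ge C\sqrt\kappa$. Then, for every distribution $q$,
\[
\KL(qQ,\pi)\le\Big(1-\frac1{100\kappa}\Big)\KL(q,\pi)+\frac{C\kappa d}{m^4}.
\]
\end{thm}

The second theorem treats the time average $\widehat\pi_n(h)=\frac1n\sum_{j=1}^nh(X_j)$ of a Markov chain with kernel $K$. It is proved in Appendix~\ref{app:B}.

\begin{thm}\label{thm:mse}
Let Assumption~\ref{ass} hold. Then $K$ is reversible with respect to $\pi$ for every $m\ge2$. If $n\ge2$, $m\ge C_\kappa(d^{1/3}+\log n)$ and $\KL(\Law(X_0),\pi)\le n^{-2}$, then every Lipschitz function $h$ satisfies
\[
\E|\widehat\pi_n(h)-\pi(h)|^2\le\frac{C_\kappa\|h\|_{\rm Lip}^2}{\alpha n}.
\]
\end{thm}

\subsection{Cost analysis}

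On average, one step of $Q$ uses $m+1$ simulations and $m^2+1$ evaluations of gradients $\nabla\Phi_y$. One step of $K$ uses at most $3m$ simulations on average.

\begin{cor}\label{cor:cost}
Let Assumption~\ref{ass} hold, let $\delta,\varepsilon\in(0,1)$, and suppose that we can draw from a distribution $q$ with $k_0=\KL(q,\pi)<\infty$.
\begin{enumerate}[(a)]
\item A point $X$ with $\KL(\Law(X),\pi)\le\delta$ is obtained with an expected number of at most
\[
C\kappa^{3/2}(d/\delta)^{1/4}\log(2+k_0/\delta)
\]
simulations and $C\kappa^2(d/\delta)^{1/2}\log(2+k_0/\delta)$ gradient evaluations.
\item Mean squared error at most $\varepsilon\|h\|_{\rm Lip}^2/\alpha$, for every Lipschitz $h$, is obtained with an expected number of simulations of at most
\[
C_\kappa\Big(\frac{d^{1/3}+\log\varepsilon^{-1}}{\varepsilon}+\frac{d^{1/4}}{\sqrt\varepsilon}\log(2+k_0/\varepsilon)\Big).
\]
\end{enumerate}
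\end{cor}
\begin{proof}
Theorem~\ref{thm:main} gives $\KL(qQ^j,\pi)\le e^{-j/(100\kappa)}k_0+C\kappa^2d/m^4$. For (a) take $m=\lceil C\sqrt\kappa(d/\delta)^{1/4}\rceil$ and $j=\lceil100\kappa\log(2+2k_0/\delta)\rceil$. For (b) take $n=\lceil C_\kappa/\varepsilon\rceil$, use (a) with $\delta=n^{-2}$ as burn-in, and apply Theorem~\ref{thm:mse}.
\end{proof}

By \eqref{eq:subg}, the vector $\nabla\Phi_Y(x)$ with $Y\sim\ell(\cdot|x)$ is an unbiased estimate of $\nabla\Phi(x)$. We call it a \emph{plain stochastic gradient}. Our moves evaluate $\nabla\Phi_Y$ away from the point where $Y$ was drawn. The next result, proved in Appendix~\ref{app:B}, shows that plain stochastic gradients would not suffice.

\begin{prop}\label{prop:lower}
Let $d$ be even and sufficiently large. Consider a randomized algorithm that accesses the model only through at most $c\sqrt d$ plain stochastic gradients, at adaptively chosen points and with fresh simulations. Then there is a model satisfying Assumption~\ref{ass} with $L=\alpha=1$ and $\KL(\gamma,\pi)\le2d^3$ for which the output has total variation distance at least $1/2$ from $\pi$.
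\end{prop}

On the same models, Corollary~\ref{cor:cost} reaches any fixed accuracy with $O(d^{1/4}\log d)$ simulations.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

The algorithms commute with the scaling $x\mapsto\sqrt Lx$. So we assume $L=1$, $s=1/m$ and $\alpha=1/\kappa$. By hypothesis, $s$ is smaller than a suitable absolute constant.

Let $\Pi=\pi\otimes\gamma$. For either move, let $M$ be the law of $(x,v,p,y)$ when $(x,v)\sim\Pi$, and let $M_{u,y}$ be the conditional law of $(v,p)$ given $(u,y)$. By \eqref{eq:w} and the properties of $\Theta$,
\begin{equation}\label{eq:inv}
M\circ\Theta^{-1}=e^wM\qquad\text{and}\qquad M_{u,y}(e^w)=1.
\end{equation}
Put $\Gamma=|\nabla\Phi(u)|+|\nabla F_y(u)|$ and $\bar\Gamma=\Gamma+|v|+|p|$. Then $\bar\Gamma\le C(|\nabla\Phi(x)|+|\nabla F_y(a)|+|v|+|p|)$. Integrating \eqref{eq:subg} over $\zeta\sim N(0,I/2)$ shows that each of these four vectors satisfies $M(e^{|\cdot|^2/4})\le2^{d/2}$. By the inequalities of H\"older and Jensen,
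\begin{equation}\label{eq:mom}
\log M\big(e^{t\bar\Gamma^2}\big)\le Ctd,\qquad 0\le t\le c.
\end{equation}

\subsection{The weight of one move}

\begin{lem}\label{lem:conc}
Let $\eta=e^{-U}$ be a distribution on $\R^d$ or $\R^{2d}$ with $\nabla^2U\succeq I/2$ and $|\nabla U(0)|\le\beta$. Let $0\le t\le c$.
\begin{enumerate}[(a)]
\item $\log\eta(e^{t|z|^2})\le Ct(d+\beta^2)$.
\item If $|\nabla f(z)|\le t(\beta+|z|)$ for all $z$, then $\log\eta(e^{f-\eta(f)})\le Ct^2(d+\beta^2)$.
\item If $\eta(e^f)=1$ and $\log\eta(e^{\pm\lambda(f-f_0)})\le A$ for some $f_0\in\R$ and $\lambda\ge1$, then $\log\eta(e^{\pm\lambda f})\le2A$.
\end{enumerate}
\end{lem}
\begin{proof}
Integration by parts gives $\frac12\eta(|z|^2)\le\eta(\ip{z}{\nabla U(z)-\nabla U(0)})\le2d+\beta\,\eta(|z|)$. Hence $\eta(|z|^2)\le C(d+\beta^2)$, and (a) follows from (F2) applied to $|z|-\eta(|z|)$. Part (b) follows from (F2) and (a). In (c), Jensen's inequality yields $1=\eta(e^f)\le e^{f_0+A/\lambda}$ and $1\le\eta(e^{-f})\le e^{-f_0+A/\lambda}$. Thus $\lambda|f_0|\le A$.
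\end{proof}

For both moves, the lemma applies to $M_{u,y}$ with $\beta=\Gamma$.

Next we describe a half turn for fixed $(u,y)$. Put $t_j=(j-\frac12)\theta$ and $\xi_j^0=-v\cos t_j+p\sin t_j$. The $j$-th kick takes place at
\[
\xi_j=\xi_j^0-2s\sin\tfrac\theta2\sum_{i<j}\sin(t_j-t_i)\nabla\Phi_y(u+s\xi_i),
\]
and at the end
\begin{equation}\label{eq:G}
v'=v-2sG,\qquad G=\sum_{j=1}^mc_j\nabla\Phi_y(u+s\xi_j),\qquad c_j=\sin\tfrac\theta2\sin t_j.
\end{equation}
The $c_j$ are nonnegative and sum to one. Let $D$ denote the derivative in $(v,p)$. We have $|\nabla\Phi_y(u+s\xi)|\le\Gamma+2s|\xi|$ and $2m\sin\frac\theta2\le4$. Taking maxima over $j$ in the recursion and in its derivative therefore gives
\begin{equation}\label{eq:traj}
|\xi_j-\xi_j^0|\le Cs\bar\Gamma,\qquad\|D\xi_j\|\le2,\qquad|G|\le C\bar\Gamma,\qquad\|DG\|\le4s.
\end{equation}

The following estimate is where looking ahead pays off.

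\begin{lem}\label{lem:weight}
For the half turn and $m\le\lambda\le cm^3$ we have $\log M(e^{\pm\lambda w})\le C\lambda^2s^6d$. For the denoising move and $1\le\lambda\le cm^2$ we have $\log M(e^{\pm\lambda w})\le C\lambda^2s^4d$.
\end{lem}
\begin{proof}
By \eqref{eq:mom} it suffices to prove both bounds for $M_{u,y}$, with $\bar d=d+\Gamma^2$ in place of $d$. Fix $(u,y)$.

\textbf{The denoising move.} Differentiating \eqref{eq:w} gives
\[
\nabla_vw=g-2s\nabla\Phi(x)-2s\nabla F_y(a'),\qquad\nabla_pw=g-2s\nabla\Phi(x')-2s\nabla F_y(a).
\]
The points $x,x',a,a'$ lie within $Cs\bar\Gamma$ of $u$, so $|\nabla w|\le Cs^2\bar\Gamma$. The claim follows from \eqref{eq:inv} and Lemma~\ref{lem:conc}(b),(c).

\textbf{Decomposition for the half turn.} In the variables $(\xi,p)=(-v,p)$ we have
\[
M_{u,y}\propto e^{-H(\xi,p)+S(\xi)},\qquad S(\xi)=F_y(u+s\xi)+F_y(u-s\xi),
\]
with $H$ from \eqref{eq:ham}. By the choice of the simulation point, $S$ is \emph{even}. Thus $\nabla S(0)=0$, and also $\|\nabla^2S\|\le2s^2$. With $T=T_{u,y}$ and $\Delta_j=H\circ T^j-H$ we get
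\[
w=w_0-\Delta_m,\qquad w_0=S(v')-S(v).
\]
By \eqref{eq:G} and \eqref{eq:traj},
\[
|\nabla w_0|\le|\nabla S(v')-\nabla S(v)|+2s\|DG\|\,|\nabla S(v')|\le Cs^3\bar\Gamma.
\]
Hence Lemma~\ref{lem:conc}(b) gives
\begin{equation}\label{eq:w0}
\log M_{u,y}\big(e^{\pm2\lambda(w_0-M_{u,y}(w_0))}\big)\le C\lambda^2s^6\bar d.
\end{equation}

\textbf{One step of the integrator.} Let $\eta\propto e^{-H}$, to which Lemma~\ref{lem:conc} applies with $\beta=\Gamma$. Put $N_j(t)=\log\eta(e^{t\Delta_j})$ and $\phi=\Phi_y(u+s\,\cdot)$. Start one step of $T$ from $\eta$, and let $(\xi,p)$ now denote the state just before the kick. With $\tilde p=p-2\sin\frac\theta2\nabla\phi(\xi)$, the initial and final positions are
\[
\xi_-=\xi\cos\tfrac\theta2-p\sin\tfrac\theta2,\qquad\xi_+=\xi\cos\tfrac\theta2+\tilde p\sin\tfrac\theta2.
\]
Rotations preserve the norm, so
\[
\Delta_1=\tfrac12|\tilde p|^2-\tfrac12|p|^2+\phi(\xi_+)-\phi(\xi_-).
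\]
Since $\|\nabla^2\phi\|\le2s^2$ and $\theta\le4s$,
\[
|\nabla_p\Delta_1|=\sin\tfrac\theta2\,\big|\nabla\phi(\xi_+)+\nabla\phi(\xi_-)-2\nabla\phi(\xi)\big|\le Cs^4(\Gamma+|\xi|+|p|).
\]
Given $\xi$, the density of $p$ is proportional to $e^{-|p|^2/2-\phi(\xi_-)}$. The substitution $p\mapsto-\tilde p$ shows that $e^{-\Delta_1}$ has conditional mean one. Apply Lemma~\ref{lem:conc}(b),(c) to this conditional law with $\beta=\Gamma+|\xi|$, and then integrate over $\xi$ by part (a). The result is
\begin{equation}\label{eq:N1}
N_1(t)\le Ct^2s^8\bar d,\qquad1\le|t|\le cm^4.
\end{equation}

\textbf{All steps of the integrator.} As $T$ preserves volume, $\eta(f\circ T^i)=\eta(fe^{H-H\circ T^{-i}})$. By the Cauchy-Schwarz inequality and the symmetry $p\mapsto-p$, this is at most $\eta(f^2)^{1/2}e^{N_i(-2)/2}$. H\"older's inequality for $\Delta_j=\sum_{i=0}^{j-1}\Delta_1\circ T^i$ now gives
\[
N_j(t)\le\tfrac12N_1(2jt)+\tfrac12\max_{0\le i<j}N_i(-2).
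\]
With $t=-2$, induction and \eqref{eq:N1} yield $N_j(-2)\le Cs^6\bar d$ for $j\le m$. Consequently $N_m(t)\le Ct^2s^6\bar d$ for $1\le|t|\le cm^3$.

Finally, ${\rm d}M_{u,y}/{\rm d}\eta\le e^{S-\eta(S)}$ by Jensen's inequality, and $\log\eta(e^{2(S-\eta(S))})\le Cs^4\bar d$ by Lemma~\ref{lem:conc}(b). Since $\lambda\ge1/s$, the Cauchy-Schwarz inequality gives
\[
\log M_{u,y}\big(e^{\pm2\lambda\Delta_m}\big)\le C(\lambda^2s^6+s^4)\bar d\le C\lambda^2s^6\bar d.
\]
Combine this with \eqref{eq:w0} by the Cauchy-Schwarz inequality, and remove the centering by \eqref{eq:inv} and Lemma~\ref{lem:conc}(c).
\end{proof}

\begin{lem}\label{lem:step}
Apply one move to a pair $(x,v)$ with $\cH=\KL(\Law(x,v),\Pi)<\infty$. Let $\epsilon=s^3$ for the half turn and $\epsilon=s^2$ for the denoising move, and let $\lambda$ be as in Lemma~\ref{lem:weight}. Then
\begin{gather*}
\KL(\Law(x',v'),\Pi)\le(1+1/\lambda)\cH+C\lambda\epsilon^2d,\\
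\E|w|\le(\cH+1)/\lambda+C\lambda\epsilon^2d,\qquad\E\bar\Gamma^2\le C(\cH+d).
\end{gather*}
\end{lem}
\begin{proof}
The law $P$ of $(x,v,p,y)$ satisfies $\KL(P,M)=\cH$. By data processing and \eqref{eq:inv}, the divergence of $(x',v')$ is at most $\KL(P\circ\Theta^{-1},M)=\KL(P,e^wM)=\cH-\E w$. Now apply (F1) to $-\lambda w$, $\lambda|w|$ and $c\bar\Gamma^2$, using Lemma~\ref{lem:weight} and \eqref{eq:mom}.
\end{proof}

\subsection{The mean force}

Let $\pi_s=\pi*N(0,s^2I)=e^{-\Psi}$. This is the law of $u=x+sv$ under $\Pi$, and $\nabla\Psi(u)$ is the conditional mean of $\nabla\Phi(x)$ given $u$. The conditional law of $v$ is $(1-s^2)$-strongly log-concave. By the Brascamp-Lieb inequality,
\[
-2I\preceq\nabla^2\Psi(u)=s^{-2}\big(I-\operatorname{Cov}_\Pi(v\mid u)\big)\preceq s^{-2}I.
\]
By (F2), $\pi_s$ satisfies LSI$(1/(2\kappa))$.

\begin{lem}\label{lem:force}
For a half turn in the setting of Lemma~\ref{lem:step},
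\[
\E\big|\E[G\mid u]-\nabla\Psi(u)\big|^2\le Cs^2\cH+Cs^4d.
\]
\end{lem}
\begin{proof}
By \eqref{eq:traj}, $G$ differs by at most $Cs^2\bar\Gamma$ from $\nabla\Phi(x)+\nabla F_y(a)+\rho$, where
\[
\rho=\sum_jc_j\nabla\Phi_y(u+s\xi_j^0)-\nabla\Phi(u-sv)-\nabla F_y(u+sv).
\]
The term $\nabla F_y(a)$ is centered given $(x,v)$. For fixed $u$, the term $\nabla\Phi(x)$ is $s$-Lipschitz in $v$. So (F2) and the chain rule give $\E|\E[\nabla\Phi(x)\mid u]-\nabla\Psi(u)|^2\le4s^2\cH$.

For fixed $(u,y)$, the function $\rho$ is $4s$-Lipschitz in $(v,p)$. It is centered under $\gamma\otimes\gamma$, because $\xi_j^0$, $v$ and $-v$ are then standard normal. By (F2) for $\gamma\otimes\gamma$ and Lemma~\ref{lem:conc}(a),
\[
W(M_{u,y},\gamma\otimes\gamma)^2\le s^2M_{u,y}\big(|\nabla\Phi(x)+\nabla F_y(a)|^2\big)\le Cs^2(d+\Gamma^2).
\]
The actual conditional law $P_{u,y}$ of $(v,p)$ satisfies $W(P_{u,y},M_{u,y})^2\le4\KL(P_{u,y},M_{u,y})$. Therefore
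\[
\E\big|\E[\rho\mid u,y]\big|^2\le Cs^2\cH+Cs^4(d+\E\Gamma^2).
\]
We conclude with $\E\bar\Gamma^2\le C(\cH+d)$.
\end{proof}

\subsection{A transport inequality for the velocity}

\begin{lem}\label{lem:virial}
Let $\psi\colon\R^d\to\R$ be convex, $b={\rm id}-\nabla\psi$ and $\Lambda=\log\det\nabla^2\psi$. Let $x\in\R^d$ and let $V$ be a random vector with $J=\KL(\Law(V),\gamma)<\infty$.
\begin{enumerate}[(a)]
\item If $b(x+sV)\in L^2$ and $\Lambda(x+sV)\in L^1$, then
\[
\E\ip{b(x+sV)}{V}\le2sJ-s\E\Lambda(x+sV)+\sqrt{2J}\,\E|b(x+sV)|.
\]
\item If this integrability holds for both $V$ and $-V$, then
\[
\E\ip{b(x+sV)-b(x-sV)}{V}\le4sJ-s\E[\Lambda(x+sV)+\Lambda(x-sV)].
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\chi$ be convex, with $Z=\nabla\chi(V)\in L^2$ and with $\log\det\nabla^2\chi(V)$ having an integrable negative part. Put $\bar V=V-\E V$. By (F3), the coupling $(\bar V,Z)$ is optimal and
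\[
2\KL(\Law(Z),\gamma)=2J+\E|Z|^2-\E|V|^2-2\E\log\det\nabla^2\chi(V).
\]
In particular the last expectation is finite. Moreover $2\KL(\Law(\bar V),\gamma)=2J-|\E V|^2$, so that $|\E V|\le\sqrt{2J}$. Inserting both identities into (F4) and expanding $\E|\bar V-Z|^2$ yields
\begin{equation}\label{eq:sant}
\E\ip{V-\nabla\chi(V)}{\bar V}\le2J-\E\log\det\nabla^2\chi(V).
\end{equation}

For (a) take $\chi(v)=\psi(x+sv)/s^2-\ip{x}{v}/s$, so that $s(v-\nabla\chi(v))=b(x+sv)$. Then use $|\E V|\le\sqrt{2J}$.

For (b) take $\chi(v)=[\psi(x+sv)+\psi(x-sv)]/(2s^2)$, so that $2s(v-\nabla\chi(v))=b(x+sv)-b(x-sv)$. By concavity, $2\log\det\nabla^2\chi(v)\ge\Lambda(x+sv)+\Lambda(x-sv)$. Multiplying $V$ by an independent random sign centers it, does not increase $J$, and does not change the two expectations in (b). Now apply \eqref{eq:sant}.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
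We may assume $\cH_0=\KL(q,\pi)<\infty$. Let $(X_k,V_k)$ be the state after $k$ half turns started from $q\otimes\gamma$. Then
\[
U_k:=X_k+sV_k=X_{k+1}-sV_{k+1},\qquad V_k-V_{k+1}=2sG_k.
\]
Put $\cH_k=\KL(\Law(X_k,V_k),\Pi)$ and $J_k=\E\KL(\Law(V_k\mid X_k),\gamma)$, so that $J_0=0$. With $\omega_k=s(1-s)^k=\mathbb P(N=k+1)$ define
\[
q'=qQ_1=\sum_{k\ge0}\omega_k\Law(X_{k+1}),\quad\bar q=\sum_{k\ge0}\omega_k\Law(U_k),\quad\bar J=\sum_{k\ge0}\omega_kJ_{k+1}.
\]

\textbf{The total entropy hardly grows.} Take $\lambda=400\kappa m$, which is admissible in Lemma~\ref{lem:step} since $m^2\ge C\kappa$. With $A=C\lambda^2s^6d$ we get $\cH_k+A\le(1+1/\lambda)^k(\cH_0+A)$. Moreover
\[
\sum_k\omega_k(1+1/\lambda)^{k+1}=\Big(1-\frac m{\lambda+1}\Big)^{-1}\le1+\frac1{200\kappa}.
\]
Therefore
\begin{equation}\label{eq:B}
\max\Big\{\sum_k\omega_k\cH_k,\ \sum_k\omega_k\cH_{k+1}\Big\}\le\bar\cH:=\Big(1+\frac1{200\kappa}\Big)\cH_0+C\kappa s^4d.
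\end{equation}
Convexity, the chain rule and data processing give
\begin{equation}\label{eq:first}
\KL(q',\pi)\le\bar\cH-\bar J,\qquad\KL(\bar q,\pi_s)\le\bar\cH.
\end{equation}
By Lemma~\ref{lem:force},
\begin{equation}\label{eq:R}
\varrho^2:=\sum_k\omega_k\E\big|\E[G_k\mid U_k]-\nabla\Psi(U_k)\big|^2\le Cs^2\bar\cH+Cs^4d.
\end{equation}

\textbf{Entropy moves into the velocity.} Choose $q^*$ by Lemma~\ref{lem:OV}, applied to $\bar q$ and $\pi_s$. Let $\nabla\psi$ be the optimal map from $\bar q$ to $q^*$. The density $\bar q$ is positive, since $\Law(U_0)$ is a Gaussian convolution. Hence $\psi$ is finite everywhere. Define $b$ and $\Lambda$ as in Lemma~\ref{lem:virial}, and write $\|b\|^2=\bar q(|b|^2)=W(\bar q,q^*)^2$.

Both $\bar q$ and $q^*$ have finite divergence from $\pi_s$ and finite second moments. So (F3) shows that $\Lambda\in L^1(\bar q)$. Together with $\nabla^2\Psi\succeq-2I$ it gives
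\begin{equation}\label{eq:MA}
\begin{split}
\KL(\bar q,\pi_s)-\KL(q^*,\pi_s)&=\bar q(\Lambda+\Psi-\Psi\circ\nabla\psi)\\
&\le\bar q(\Lambda)+\bar q(\ip{b}{\nabla\Psi})+\|b\|^2.
\end{split}
\end{equation}
Since $\E|V_k|^2\le C(\cH_k+d)$, the following series converge absolutely. Summation by parts, with $\omega_{k-1}-\omega_k=s\omega_{k-1}$, yields
\begin{multline*}
2s\sum_k\omega_k\E\ip{b(U_k)}{G_k}=\omega_0\E\ip{b(U_0)}{V_0}\\
+\sum_{k\ge1}\Big(\omega_k\E\ip{b(U_k)-b(U_{k-1})}{V_k}+s\omega_{k-1}\E\ip{b(U_{k-1})}{-V_k}\Big).
\end{multline*}
Recall that $U_k=X_k+sV_k$ and $U_{k-1}=X_k-sV_k$. Conditionally on $X_k$, apply Lemma~\ref{lem:virial}(b) to the difference and Lemma~\ref{lem:virial}(a) to the other two kinds of terms. Each $\E\Lambda(U_k)$ receives the total coefficient $-2s\omega_k$. Each $J_k$, $k\ge1$, receives at most $4s\omega_{k-1}$. By the Cauchy-Schwarz inequality, the remaining terms sum to at most $s(2\bar J)^{1/2}\|b\|$. Dividing by $2s$ and using the definition of $\varrho$, we obtain
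\[
\bar q(\Lambda)+\bar q(\ip{b}{\nabla\Psi})\le2\bar J+\big((\bar J/2)^{1/2}+\varrho\big)\|b\|\le3\bar J+\varrho^2+\|b\|^2.
\]
We insert this into \eqref{eq:MA}. By the choice of $q^*$,
\begin{equation}\label{eq:key}
\KL(\bar q,\pi_s)\le9\kappa(3\bar J+\varrho^2).
\end{equation}

\textbf{The denoising move.} In $Q_2$ started from $q'$, the point $u$ has law $\tilde q=q'*N(0,4s^2I)$. Put $\tilde\cH=\KL(\tilde q,\pi_{2s})$. Since $U_k=X_{k+1}-sV_{k+1}$, fact (F2) for the conditional laws of the velocities gives $W(q'*N(0,s^2I),\bar q)^2\le2s^2\bar J$.

Let $P$ denote convolution with $N(0,3s^2I)$ and let $f$ be bounded. By (F1) we have the log-Harnack inequality $Pf(z)\le\log Pe^f(z')+|z-z'|^2/(6s^2)$. Integrating it over an optimal coupling and using (F1) again gives
\[
\tilde q(f)\le\bar q(\log Pe^f)+\bar J/3\le\KL(\bar q,\pi_s)+\log\pi_{2s}(e^f)+\bar J/3.
\]
With \eqref{eq:key} this shows $\tilde\cH\le28\kappa\bar J+9\kappa\varrho^2$. Also $\tilde\cH\le\bar\cH-\bar J$, by \eqref{eq:first} and data processing. We eliminate $\bar J$ and use \eqref{eq:R} and $\kappa s^2\le c$ to get
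\[
\tilde\cH\le\Big(1-\frac1{29\kappa}\Big)\bar\cH+\varrho^2\le\Big(1-\frac1{50\kappa}\Big)\bar\cH+Cs^4d.
\]

The position returned by Algorithm~\ref{alg:den} depends on $(x,v)$ only through $u$. So we may replace the conditional law of $v$ given $u$ by the one under $\Pi$. The input then has divergence $\tilde\cH$ from $\Pi$. Lemma~\ref{lem:step} with $\lambda=200\kappa$ yields
\[
\KL(qQ,\pi)\le\Big(1+\frac1{200\kappa}\Big)^2\Big(1-\frac1{50\kappa}\Big)\cH_0+C\kappa s^4d.
\]
The factor in front of $\cH_0$ is at most $1-1/(100\kappa)$.
\end{proof}

\section{Remaining proofs of Section~\ref{sec:main}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Again let $L=1$. Write $K=(K_1+K_2)/2$, where $K_i$ is the adjusted version of $Q_i$.

\textbf{Reversibility.} Condition on the number of moves. A proposal is described by the initial pair $(x,v)$ and by the variables $(p,y,y_1,y_2)$ of all moves. Map it to the final pair with reversed velocity, together with the variables $(p',y,y_2,y_1)$ in reverse order. By the properties of $\Theta$, this is an involution that preserves the reference measure. The ratio of the joint densities under $x\sim\pi$ telescopes to $\exp(\sum\widehat w)$. Hence $K_i$ is a Metropolis-Hastings kernel with an involutive proposal, and is reversible \cite{Tie}.

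\textbf{Conductance.} Put $r=4\log n$. Let $A$ be a set with $e^{-r}\le\pi(A)\le1/2$, and let $q=\pi(\cdot\mid A)$. Then $\cH_0=\KL(q,\pi)\in[\log2,r]$. Let $t=qQ(A^c)$ and let $h_2$ be the binary entropy function. Data processing and Theorem~\ref{thm:main} give
\[
(1-t)\cH_0-h_2(t)\le\KL(qQ,\pi)\le\Big(1-\frac1{200\kappa}\Big)\cH_0,
\]
because $m\ge C_\kappa d^{1/3}$. Thus $t+h_2(t)/\log2\ge1/(200\kappa)$. It follows that $t\ge4\beta$ for some $\beta\in(0,1)$ that depends only on $\kappa$.

Started from $q$, the kernel $K_i$ rejects with probability at most $\E|\sum\widehat w|$. For each move, $\widehat w-w$ differs from
\[
\ip{\nabla F_{y_1}(x')}{a-x'}+\ip{\nabla F_{y_2}(a')}{x-a'}
\]
by at most $\frac12(|a-x'|^2+|x-a'|^2)$. Given the proposed path, all these inner products are independent and centered, and \eqref{eq:subg} bounds their variances. Hence
\[
\E\Big|\sum\widehat w\Big|\le\E\sum|w|+\sqrt\Sigma+\Sigma,\qquad\Sigma=\E\sum\big(|a-x'|^2+|x-a'|^2\big).
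\]
For both moves, $|a-x'|$ and $|x-a'|$ are at most $Cs^2\bar\Gamma$. We have $\mathbb P(N>k)=m\omega_k$, and $\bar\cH\le Cr$ in \eqref{eq:B}. Fix $\tau\in(0,1)$. Apply Lemma~\ref{lem:step} with $\lambda=mr/\tau$ for $K_1$ and with $\lambda=r/\tau$ for $K_2$, which is admissible if $m^2\ge Cr/\tau$. In both cases
\[
\E\sum|w|\le C\tau+\frac{Crd}{\tau m^4},\qquad\Sigma\le\frac{C(r+d)}{m^3}.
\]
Take $\tau=c\beta$, and then take the constant in $m\ge C_\kappa(d^{1/3}+\log n)$ large. Both rejection probabilities are then at most $\beta$.

By invariance, $qK_1\le\pi/\pi(A)$, so the restriction of $qK_1$ to $A$ is at most $q$. Consequently
\[
4\beta\le qQ_1Q_2(A^c)\le\beta+qK_1(A^c)+qQ_2(A^c)\le2\beta+2qK(A^c).
\]
We have shown that every set $A$ with $\pi(A)\le1/2$ satisfies
\begin{equation}\label{eq:cond}
\pi(A)\le\beta^{-1}\int_AK(x,A^c)\,\pi({\rm d}x)+\min\{\pi(A),n^{-4}\}.
\end{equation}

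\textbf{Stationary error.} We adapt the usual proof of Cheeger's inequality. Norms and inner products now refer to $\pi$, and $\cE(f)=\ip{f}{(I-K)f}$. Let $f\ge0$ with $\pi(f>0)\le1/2$. Apply \eqref{eq:cond} to $\{f^2>t\}$ and integrate over $t>0$. The Cauchy-Schwarz inequality and $\pi(f^2>t)\le\|f\|_4^4/t^2$ give
\[
\|f\|_2^2\le\beta^{-1}\sqrt{2\cE(f)}\,\|f\|_2+2n^{-2}\|f\|_4^2.
\]
Let $\varphi\in L^4$ be centered. Applying the last bound to the positive and negative parts of $\varphi$ minus a median yields
\begin{equation}\label{eq:wpi}
\|\varphi\|_2^2\le2\beta^{-2}\cE(\varphi)+Cn^{-2}\|\varphi\|_4^2.
\end{equation}

Let $h$ be centered and $1$-Lipschitz, so that $\|h\|_4^2\le C/\alpha$ by (F2). Put $\varphi=((1+n^{-1})I-K)^{-1}h$ and $\sigma^2=\ip{h}{\varphi}$. Then $\varphi$ is centered, $\cE(\varphi)\le\sigma^2$ and $\|\varphi\|_4\le n\|h\|_4$. By \eqref{eq:wpi},
\[
\sigma^4\le\|h\|_2^2\big(2\beta^{-2}\sigma^2+C\|h\|_4^2\big),
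\]
and hence $\sigma^2\le C_\kappa/\alpha$. For $t\in[-1,1]$ we have
\[
\sum_{i,j=1}^nt^{|i-j|}\le\min\Big\{n^2,\frac{2n}{1-t}\Big\}\le\frac{3n}{n^{-1}+1-t}.
\]
By the spectral theorem, $Z=\alpha\,\widehat\pi_n(h)^2$ satisfies $\E_\pi Z\le3\alpha\sigma^2/n\le C_\kappa/n$.

\textbf{Non-stationary start.} By Jensen's inequality and (F2), $\E_\pi e^{Z/4}\le\sqrt2$. The law of the chain has divergence at most $n^{-2}$ from the stationary one. Applying (F1) to $Z/(8n)$ gives
\[
\E Z\le\frac8n+8n\,\E_\pi\big(e^{Z/(8n)}-1\big)\le\frac8n+\E_\pi Z+\frac{\E_\pi(Z^2e^{Z/8})}{16n}\le\frac{C_\kappa}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P$ be an orthogonal projection of rank $d/2$ and let $x_*\in\R^d$. Take $\cD=\R^d\cup\{\bar y\}$ with an extra point $\bar y$, and $\mu=\nu=\gamma$. Put $E(\bar y,\cdot)=0$ and
\[
E(y,x)=\ip{x_*}{x}-\ip{y}{Px}+\tfrac12|Px|^2,\qquad y\in\R^d.
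\]
Then $\ell(\cdot|x)\mu=N(Px,I)$ and $\pi=N(x_*,I)$, and Assumption~\ref{ass} holds with $L=\alpha=1$. A plain stochastic gradient at $x$ equals $x-x_*+\zeta$ with $\zeta\sim N(0,P)$. We may therefore assume that the algorithm observes $x_*-\zeta_i$ for $i\le k=\lfloor c\sqrt d\rfloor$. Equivalently, it observes their mean $x_*-\bar\zeta$ and the residuals $\Delta=(\zeta_i-\bar\zeta)_i$. Given $P$, the vector $\bar\zeta\sim N(0,P/k)$ is independent of $\Delta$.

Draw $P$ uniformly and $x_*\sim N(0,d^2I)$. Write the output as $X=x_*-\bar\zeta+Z$. Replacing $x_*-\bar\zeta$ by an independent $N(0,d^2I)$ vector changes the law of $(P,\Delta,\bar\zeta,Z)$ by at most $\E|\bar\zeta|/d=o(1)$ in total variation. After this replacement, $Z$ is a function of $\Delta$ and independent randomness.

Put $O=2P-I$ and $A_P=\{z:|z|^2\le2d,\ \ip{z}{Oz}\le10\sqrt d\}$. By Chebyshev's inequality, $\gamma(A_P)\ge0.9$ for large $d$. With probability $1-o(1)$ we have $d/(4k)\le|\bar\zeta|^2\le d$. On this event, $Z-\bar\zeta\in A_P$ implies $|Z|\le3\sqrt d$ and
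\begin{equation}\label{eq:low}
10\sqrt d\ge\ip{Z_\perp}{OZ_\perp}-2\ip{Z}{\bar\zeta}+\frac d{4k}.
\end{equation}
Here $Z_\perp$ is the component of $Z$ orthogonal to the span of $\Delta$, and we used that $O$ is the identity on this span.

Given $\Delta$, the restriction of $P$ to the orthogonal complement is a uniform projection of rank $d/2-k+1$ in dimension $d-k+1$. For a unit vector $e$ in the complement, the moments of the beta distribution give
\[
\E\big[\ip{e}{Oe}^2\mid\Delta\big]\le\frac{(k-1)^2}{(d-k+1)^2}+\frac2{d-k+1}\le\frac Cd.
\]
On $\{|Z|\le3\sqrt d\}$, both inner products in \eqref{eq:low} thus have second moment at most $Cd$, uniformly in $c\le1$. Since $d/(4k)\ge\sqrt d/(4c)$, Chebyshev's inequality gives $\mathbb P(X-x_*\in A_P)\le0.1+o(1)$ for small $c$.

As $|x_*|\le2d^{3/2}$ with probability $1-o(1)$, there is a pair $(P,x_*)$ that satisfies this norm bound and has $\mathbb P(X-x_*\in A_P)\le0.4$. For this model the total variation distance is at least $1/2$, and $\KL(\gamma,\pi)=|x_*|^2/2\le2d^3$.
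\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Adl} S.~L. Adler, Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions, \emph{Phys. Rev. D} 23 (1981).
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BB} R.~Bauerschmidt and T.~Bodineau, A very simple proof of the LSI for high temperature spin systems, \emph{J. Funct. Anal.} 276 (2019).
\bibitem{BG} S.~G. Bobkov and F.~G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 163 (1999).
\bibitem{BR} N.~Bou-Rabee, Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo, arXiv:2611.32322.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin, High-accuracy log-concave sampling with stochastic queries, arXiv:2602.14342.
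\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang, preprint on the proximal bouncy particle sampler, 2026 (cited from memory).
\bibitem{CFG} T.~Chen, E.~Fox and C.~Guestrin, Stochastic gradient Hamiltonian Monte Carlo, \emph{Proc. ICML}, 2014.
\bibitem{Fat} M.~Fathi, A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure, \emph{Electron. Commun. Probab.} 23 (2018).
\bibitem{HR} J.~Hofstadler and D.~Rudolf, Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC, arXiv:2606.30018.
\bibitem{LST} Y.~T. Lee, R.~Shen and K.~Tian, Structured logconcave sampling with a restricted Gaussian oracle, \emph{Proc. COLT}, 2021.
\bibitem{Lu} J.~Lu, A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics, arXiv:2605.01933.
\bibitem{MSWW} S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono, Accelerated mixing time of randomized Hamiltonian Monte Carlo, arXiv:2607.12902.
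\bibitem{Mol} J.~M{\o}ller, A.~N. Pettitt, R.~Reeves and K.~K. Berthelsen, An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants, \emph{Biometrika} 93 (2006).
\bibitem{MGM} I.~Murray, Z.~Ghahramani and D.~J.~C. MacKay, MCMC for doubly-intractable distributions, \emph{Proc. UAI}, 2006.
\bibitem{OAI} OpenAI, Subpolynomial query complexity for well-conditioned log-concave sampling, preprint, github.com/openai/math, 2026.
\bibitem{OV} F.~Otto and C.~Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, \emph{J. Funct. Anal.} 173 (2000).
\bibitem{PW} D.~Paulin and P.~A. Whalley, Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities, arXiv:2604.24632.
\bibitem{SBF} J.~Stoehr, A.~Benson and N.~Friel, Noisy Hamiltonian Monte Carlo for doubly-intractable distributions, arXiv:1706.10096.
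\bibitem{Tie} L.~Tierney, A note on Metropolis-Hastings kernels for general state spaces, \emph{Ann. Appl. Probab.} 8 (1998).
\bibitem{YW} W.~Yuan and G.~Wang, Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach, arXiv:2406.05242.
\bibitem{ZAC} M.~S. Zhang, J.~M. Altschuler and S.~Chewi, Algorithmic warm starts for Hamiltonian Monte Carlo, arXiv:2603.22741.
\end{thebibliography}

\end{document}
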